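# Extremum Seeking Control for Antenna Pointing with a Single Motor via Frequency Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an antenna that senses only signal strength can be pointed without an elevation motor. We consider $N$ balanced rigid panels on passive hinges, carried by one driven turntable, with viscous damping in every joint. Apart from degenerate cases, the answer is decided by an explicit $N\times N$ Pick matrix of inertia and damping data. If the matrix is positive definite at an isolated optimum, a frequency-modulated torque with small gain and a sufficiently wide band achieves local practical asymptotic stability. A slowly vanishing gain gives exact local convergence. If the matrix has a negative eigenvalue, no torque input achieves local practical stabilization. A single panel hinged on a principal axis always falls in the negative case or a degenerate one. In contrast, every panel with three distinct principal moments has oblique hinges that work at all but four hinge angles.

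## 1. Introduction

A steerable antenna normally has one motor for azimuth and one for elevation. The elevation drive rides on the turntable and must be powered across a rotating joint, and an installation with several panels needs one such drive per panel. It is therefore natural to ask whether the azimuth motor alone can do the pointing.

Extremum seeking addresses pointing when the best orientation is unknown and only the received power is measured. The main designs rest on classical averaging (Krstić and Wang, 2000), Lie bracket averaging (Dürr et al., 2013), or the symmetric product approximation (Bullo, 2002; Suttner, 2023). Wang, Ashrafiuon and Nersesov (2025) apply the last method to an antenna with two motors. The stability conditions of Suttner (2023) require the gradient of the objective, and a weighted sum of symmetric products, to lie in the span of the input vector fields. This excludes the problem studied here. The source seeker of Wang (2026) tunes one torque, but a separate servo maintains its forward speed.

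Single-input systems have also been studied outside extremum seeking. They face obstructions to small-time controllability (Lewis, 1997; Beauchard and Marbach, 2018), while Brockett (2013) gives large-time controllability conditions for systems with quadratic drift. Oscillatory inputs have been used to position a free joint from angle measurements (Nakamura et al., 1997). Some crawlers and swimmers reverse direction when the forcing frequency changes (Cicconofri et al., 2017; Levillain et al., 2024).

We determine when such a reversal occurs in an antenna and show how to exploit it without a model. The panels are assumed balanced and the damping viscous. The contributions are as follows.

(i) We associate with each posture a *drift curve*, parametrized by frequency. Suppose the origin is interior to its convex hull throughout a compact sublevel region whose only critical point is the optimum. Then one frequency-modulated torque, with small gain and a wide enough band, finds the optimum from postures inside that region with small initial velocity. The objective need not be separable.

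(ii) If the origin lies outside the convex hull at the optimum, local practical stabilization is impossible. This holds even with full state information and with no bound on torque or velocity.

(iii) Apart from degenerate cases, we reduce this alternative to the sign of a Pick matrix. We classify the hinges for which the condition in (i) holds at almost every angle of one panel. We also construct arrays with any number of panels that one motor can point.

To our knowledge, these results are new, but three ingredients are borrowed. Feeding the objective plus a ramp into a periodic function comes from sliding-mode extremum seeking (Drakunov and Özgüner, 1992; Aminde et al., 2026). Testing a quadratic effect frequency by frequency comes from periodic control (Bittanti et al., 1973). The passage to a Pick matrix follows the classical sums-of-squares argument of moment theory (Krein and Nudelman, 1977).

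Section 2 formulates the problem. Section 3 contains the control law and the proofs. Section 4 works out examples, and Section 5 concludes.

## 2. Problem Statement and Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $(\cdot)^H$ for the conjugate transpose, and $e$ for the last standard basis vector of $\mathbb R^{N+1}$. The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ are independent of time, of the solution, and of the small parameters $\varepsilon$ and $r$ below.

### 2.1 Modeling of the Antenna Pointing System

A turntable rotates about the vertical by the angle $\theta_{N+1}$ under a torque $\tau$. It carries $N$ rigid panels. Panel $k$ rotates by the angle $\theta_k$ about an unactuated horizontal hinge through its mass center. Put $x:=(\theta_1,\dots,\theta_N)$ and $\theta:=(x,\theta_{N+1})$.

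Attach to panel $k$ an orthonormal frame $(\mathbf i,\mathbf j,\mathbf k)$ with $\mathbf j$ along the hinge. The frame need not be principal. Measure $\theta_k$ so that the vertical is $\mathbf K=-\sin\theta_k\,\mathbf i+\cos\theta_k\,\mathbf k$. The angular velocity of the panel is $\dot\theta_k\mathbf j+\dot\theta_{N+1}\mathbf K$. With $\mathbb I_k>0$ its central inertia tensor, define

$$a_k:=\mathbf j^\top\mathbb I_k\mathbf j,\quad b_k:=\mathbf j^\top\mathbb I_k\mathbf K,\quad m_k:=\mathbf K^\top\mathbb I_k\mathbf K,\quad \mu_k:=m_k-\frac{b_k^2}{a_k}.\tag{1}$$

Thus $m_k(\theta_k)$ is the inertia felt by the motor when the hinge is locked, and $\mu_k(\theta_k)$ is the inertia felt when it is free. The inertia matrix is

$$M(x)=\begin{bmatrix}A&b\\ b^\top&m_0+\sum_{k=1}^N m_k\end{bmatrix},\tag{2}$$

where $A:=\operatorname{diag}\{a_k\}$, $b:=(b_1,\dots,b_N)$, and $m_0\ge0$ is constant. Let $D_x:=\operatorname{diag}\{d_1,\dots,d_N\}$ and $D:=\operatorname{diag}\{D_x,d_{N+1}\}>0$ collect the damping coefficients. Lagrange's equations are

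$$\frac{d}{dt}(M\dot\theta)+D\dot\theta=\begin{bmatrix}F(x,\dot\theta)\\ \tau\end{bmatrix},\qquad F_k:=\tfrac12\dot\theta^\top(\partial_kM)\dot\theta .\tag{3}$$

Equivalently, $M\ddot\theta+\mathcal C(x,\dot\theta)\dot\theta+D\dot\theta=e\tau$, where $\mathcal C$ is linear in $\dot\theta$ and $\dot M-2\mathcal C$ is skew-symmetric.

For $N=1$, $m_0=0$ and a principal frame, $M=\operatorname{diag}\{I_y,\,I_x\sin^2\theta_1+I_z\cos^2\theta_1\}$. This is the antenna of Wang et al. (2025), with its Euler equations projected onto the two joint axes and its elevation torque set to zero.

**Remark 1.** The motor to keep must be the azimuth motor. Without it, $e^\top(M\dot\theta+D\theta)$ is conserved, so every rest-to-rest motion ends at its initial azimuth. This is the self-recovery effect of Chang and Jeon (2013).

### 2.2 Problem Statement

The controller measures only $h(\theta(t))$, where $h$ is an unknown cost, such as the negative of the received power. The goal is to reach its minimizer $\theta_*$, whose hinge angles are denoted by $x_*$. Write $\tilde h:=h-h(\theta_*)$.

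**Assumption 1.** The function $h$ is $C^2$. There are a bounded open set $S\ni\theta_*$ and a number $\ell>0$ such that $\tilde h<\ell$ in $S$, $\tilde h=\ell$ on $\partial S$, and $\nabla h\ne0$ on $\bar S\setminus\{\theta_*\}$.

It follows that $\theta_*$ is the unique minimizer on $\bar S$. Moreover, a continuous path starting in $S$ cannot leave $S$ while $\tilde h<\ell$.

For $\omega\in[0,\infty]$, define the *drift curve* $\Gamma(x,\omega)\in\mathbb R^N$ by

$$\nu(x,\omega):=\begin{bmatrix}-\mathrm i\omega(\mathrm i\omega A+D_x)^{-1}b\\1\end{bmatrix},\qquad \Gamma_k:=\nu^H(\partial_kM)\nu,\tag{4}$$

with the limit taken at $\omega=\infty$. Section 3.2 shows that a small vibration of frequency $\omega$ exerts a mean hinge torque in the direction $\Gamma(x,\omega)$.

**Definition 1.** The posture $x$ is *two-sided* if for every $\lambda\neq0$ in $\mathbb R^N$ there is $\omega$ with $\lambda^\top\Gamma(x,\omega)<0$. It is *one-sided* if some $\lambda$ satisfies $\lambda^\top\Gamma(x,\omega)>0$ for all $\omega\in[0,\infty]$.

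These conditions say that the origin is, respectively, interior or exterior to the convex hull of the drift curve.

### 2.3 Practical Stability

For a closed loop with a small parameter $\varepsilon$, we call $(\theta_*,0)$ *locally practically asymptotically stable* if two conditions hold, uniformly in the initial state of the controller.

- For each $c_1>0$ there is $c_2>0$ such that, for all small $\varepsilon$, states $(\theta,\dot\theta)$ starting within $c_2$ of $(\theta_*,0)$ remain within $c_1$.
- There is a fixed neighborhood such that, for each $c_3>0$ and all small $\varepsilon$, states starting there are uniformly bounded and remain within $c_3$ after a common time $T$.

Unlike Dürr et al. (2013), we let $T$ depend on $\varepsilon$, because our torques are small. For the impossibility result we use a much weaker property. Let

$$p:=A\dot x+b\,\dot\theta_{N+1}$$

denote the hinge momentum.

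**Definition 2.** The point $\theta_*$ is *practically stabilizable* if for each $c_1>0$ there is $c_2>0$ with the following property. For all $|\theta_0-\theta_*|\le c_2$ and $c_3>0$, some locally integrable torque produces a motion with $\theta(0)=\theta_0$, $p(0)=0$, and

$$\sup_{t\ge0}|\theta(t)-\theta_*|\le c_1,\qquad \limsup_{t\to\infty}|\theta(t)-\theta_*|\le c_3 .$$

Local practical asymptotic stability implies this property. So does its version in the shifted velocity variables of the symmetric product method, since a shift along $M^{-1}e$ leaves $p$ unchanged.

We will use the strict Kalman–Yakubovich–Popov lemma, which needs no controllability assumption.

**Lemma 1** (Rantzer, 1996, Theorem 1). *Let $\mathcal A$ be a real Hurwitz matrix, $\mathcal B$ a real column, and $R$ a real symmetric matrix. Suppose that $\zeta^HR\zeta>0$ for $\zeta=((\mathrm i\omega I-\mathcal A)^{-1}\mathcal B,\,1)$ and all $\omega\in\mathbb R\cup\{\infty\}$. Then there is a real symmetric $Q$ such that the quadratic form*

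$$(p,u)^\top R\,(p,u)+2p^\top Q(\mathcal Ap+\mathcal Bu)$$

*is positive definite.*

## 3. Main Results

Sections 3.1–3.4 use only that $M(x)$ is smooth, positive definite and $2\pi$-periodic in each hinge angle, with upper blocks $A(x)$ and $b(x)$. The panel structure (1) enters in Section 3.5.

### 3.1 Control Law

Choose $0<\omega_1<\omega_0$ and put $\omega(\psi):=\omega_0+\omega_1\cos\psi$. The proposed law is

$$\begin{aligned}\tau&=\frac{d}{dt}\big(\varepsilon^3\sin\varphi\big)+\varepsilon^6\sin\psi,&\qquad \dot\varphi&=\omega(\psi),\\ \psi&=\varepsilon^{-2}h(\theta)+s,&\dot s&=\varepsilon^5 .\end{aligned}\tag{5}$$

The gain $\varepsilon(t)>0$ is any $C^1$ function with

$$-\varepsilon^9\le\dot\varepsilon\le0,\qquad \varepsilon_0:=\varepsilon(0).\tag{6}$$

Examples are a constant and $\varepsilon(t)=(\varepsilon_0^{-8}+8t)^{-1/8}$. The derivative in (5) equals $\varepsilon^3\omega(\psi)\cos\varphi+3\varepsilon^2\dot\varepsilon\sin\varphi$, so the measurement is never differentiated. The signal sets the frequency of one tone and a small bias torque.

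We call the band $B:=(\omega_0-\omega_1,\omega_0+\omega_1)$ *adequate* if for all $\theta\in\bar S$ and $\lambda\ne0$ there is $\omega\in B$ with $\lambda^\top\Gamma(x,\omega)<0$.

If every posture in $\bar S$ is two-sided, then every sufficiently wide band is adequate. Indeed, for each $(\theta,\lambda)$ with $|\lambda|=1$, some $\omega\in(0,\infty)$ works on a neighborhood of that pair. By compactness finitely many frequencies suffice, and $B$ need only contain them.

### 3.2 Averaging Analysis

Let $\xi(x,\omega):=\omega(\mathrm i\omega M+D)^{-1}e$. The first $N$ rows of $(\mathrm i\omega M+D)\xi=\omega e$ give $\xi=\xi_{N+1}\nu$. In particular, $\xi_{N+1}\ne0$ for $\omega>0$. Define

$$v(\theta,\psi):=D^{-1}\begin{bmatrix}\frac14|\xi_{N+1}(x,\omega(\psi))|^2\,\Gamma(x,\omega(\psi))\\ \sin\psi\end{bmatrix}.\tag{7}$$

This map is bounded and globally Lipschitz.

**Proposition 1.** *Let $h\in C^2$ be bounded together with its first two derivatives. There is $c>0$ such that, for sufficiently small $\varepsilon_0$, every solution of (3), (5), (6) with $|\dot\theta(0)|\le1$ exists for all $t\ge0$ and satisfies*

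$$|\dot\theta(t)|\le C\big(|\dot\theta(0)|\exp(-ct)+\varepsilon(t)^3\big).\tag{8}$$

*Moreover, for $t\ge t_1:=1/\varepsilon_0$ there is a $C^1$ curve $z=\theta+O(\varepsilon^3)$ with*

$$\dot z=\varepsilon^6\big[v(z,\bar\psi)+O(\varepsilon)\big],\qquad \bar\psi:=\varepsilon^{-2}h(z)+s .\tag{9}$$

**Proof.** Put $V:=\varepsilon^3\operatorname{Re}\big(\xi(x,\omega(\psi))\exp(\mathrm i\varphi)\big)$ and $\rho:=\dot\theta-V$. By (5) and (6), $\dot\psi=O(\varepsilon^{-2}|\dot\theta|+\varepsilon^5)$. The definition of $\xi$ therefore gives

$$M\dot V+DV=\varepsilon^3\omega(\psi)\cos\varphi\;e+O(\varepsilon|\dot\theta|+\varepsilon^8).$$

Subtract this from the equation of motion. Since $\mathcal CV=O(\varepsilon^3|\dot\theta|)$ and $|\dot\theta|\le|\rho|+C\varepsilon^3$, we obtain

$$M\dot\rho+\mathcal C(x,\dot\theta)\rho+D\rho=O(\varepsilon|\rho|+\varepsilon^4).$$

By skew-symmetry and Young's inequality, $U:=\rho^\top M\rho$ satisfies $\dot U\le-2cU+C\varepsilon^8$ for some $c>0$ and small $\varepsilon_0$.

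If $8\varepsilon_0^8\le c$, then (6) gives $\frac{d}{dt}\varepsilon^8\ge-c\varepsilon^8$. Hence $U_1:=U-(C/c)\varepsilon^8$ satisfies $\dot U_1\le-2cU_1$, and

$$|\rho(t)|\le C\big(|\dot\theta(0)|+\varepsilon_0^3\big)\exp(-ct)+C\varepsilon(t)^4 .\tag{10}$$

We also have $\varepsilon(t)\ge\varepsilon_0\exp(-ct/8)$. This proves (8) and global existence. For $t\ge t_1$ and small $\varepsilon_0$,

$$\exp(-ct)\le\varepsilon_0^4\exp(-ct/2)\le\varepsilon(t)^4 .$$

From $t_1$ on, we thus have $\rho=O(\varepsilon^4)$, $\dot\theta=O(\varepsilon^3)$ and $\dot\psi=O(\varepsilon)$. Consequently,

$$F_k=\frac{\varepsilon^6}4\Big[\xi^H(\partial_kM)\xi+\operatorname{Re}\big(\xi^\top(\partial_kM)\xi\,\exp(2\mathrm i\varphi)\big)\Big]+O(\varepsilon^7).$$

Up to $O(\varepsilon^7)$, the oscillating term is the time derivative of

$$G_k:=\frac{\varepsilon^6}{8\omega(\psi)}\operatorname{Im}\big(\xi^\top(\partial_kM)\xi\,\exp(2\mathrm i\varphi)\big).$$

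Define

$$z:=\theta+D^{-1}\left(M\dot\theta-\begin{bmatrix}G\\ \varepsilon^3\sin\varphi\end{bmatrix}\right).$$

Then $z-\theta=O(\varepsilon^3)$, and (3) yields $\dot z=\varepsilon^6[v(\theta,\psi)+O(\varepsilon)]$. Since $\bar\psi-\psi=O(\varepsilon)$, (9) follows. ∎

### 3.3 Stability Analysis

An adequate band always provides a descent direction. More precisely, there is $\kappa>0$ such that

$$\min_\psi\, g^\top v(\theta,\psi)\le-\kappa|g|\qquad\text{for all }\theta\in\bar S,\ g\in\mathbb R^{N+1}.\tag{11}$$

To see this, let $|g|=1$ and write $D^{-1}g=(\lambda,\lambda_0)$. If $\lambda=0$, take $\sin\psi=-\operatorname{sgn}\lambda_0$. Otherwise choose $\psi$ with $\lambda^\top\Gamma(x,\omega(\psi))<0$. Replacing $\psi$ by $-\psi$ does not change $\omega(\psi)$, so we may also arrange $\lambda_0\sin\psi\le0$. The minimum is therefore negative. It is continuous in $(\theta,g)$, and compactness gives (11).

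For constants $L_1,L_2>0$, define

$$\Delta(\varepsilon):=\max\{\tilde h(\theta):\theta\in\bar S,\ |\nabla h(\theta)|\le L_1\varepsilon\}+L_2\varepsilon^2 .\tag{12}$$

By Assumption 1, $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$. If the Hessian at $\theta_*$ is positive definite, then $\Delta(\varepsilon)=O(\varepsilon^2)$.

**Proposition 2.** *Suppose that Assumption 1 holds and the band is adequate. There are $L_1,L_2>0$, and for each $\ell'\in(0,\ell)$ there is $\bar\varepsilon>0$, with the following property. Let $\varepsilon_0\le\bar\varepsilon$, let $\varphi(0)$ and $s(0)$ be arbitrary, and let*

$$\theta(0)\in S,\qquad|\dot\theta(0)|\le1,\qquad H_0:=\tilde h(\theta(0))+L_2|\dot\theta(0)|\le\ell'.$$

*Then the solution of (3), (5), (6) has $\theta(t)\in S$, satisfies (8), and obeys*

$$\tilde h(\theta(t))\le H_0+\Delta(\varepsilon_0)\qquad\text{for all }t\ge0.\tag{13}$$

*(i) If $\varepsilon$ is constant, then $\tilde h(\theta(t))\le\Delta(\varepsilon)$ for $t\ge L_2\varepsilon^{-7}$. In particular, $(\theta_*,0)$ is locally practically asymptotically stable.*

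*(ii) If $\varepsilon(t)\to0$, then $\theta(t)\to\theta_*$, $\dot\theta(t)\to0$ and $\tau(t)\to0$.*

**Proof.** Multiply $h$ by a compactly supported cutoff equal to one near $\bar S$, so that Proposition 1 applies. This is harmless, because we will show that $\theta$ stays in $S$.

*Step 1: the initial interval.* By (8), both on $\theta([0,t_1])$ and on the segment from $\theta(t_1)$ to $z(t_1)$,

$$\tilde h\le\tilde h(\theta(0))+C|\dot\theta(0)|+C\varepsilon_0^2 .$$

For $L_2\ge C$ and small $\bar\varepsilon$, this bound is below $\ell$. Hence both paths lie in $S$.

*Step 2: time windows.* By (6), $\varepsilon(t)\ge(\varepsilon_0^{-8}+8t)^{-1/8}$, so $\int_0^\infty\varepsilon^7dt=\infty$ and $s\to\infty$. Define $t_n$ by $s(t_{n+1})=s(t_n)+4\pi$ for $n\geq1$. Write $\varepsilon_n:=\varepsilon(t_n)$, $z_n:=z(t_n)$ and $h_n:=\tilde h(z_n)$. Then

$$4\pi\sum_{n\ge1}\varepsilon_n^2\ge\int_{t_1}^\infty\varepsilon^7dt=\infty .$$

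Suppose that $z_n\in S$, and consider the window $[t_n,t_{n+1}]$. We have $dz/ds=\varepsilon[v+O(\varepsilon)]$ and $0\le d(\varepsilon^{-2})/ds\le2\varepsilon$. Thus $z-z_n=O(\varepsilon_n)$ and $\varepsilon^{-2}-\varepsilon_n^{-2}=O(\varepsilon_n)$ on the window. Differentiating $\bar\psi$ gives, for some constant $C_1$,

$$\frac{d\bar\psi}{ds}\le2+\varepsilon^{-1}\big[\nabla h(z_n)^\top v(z_n,\bar\psi)+C_1\varepsilon_n\big].$$

Set $L_1:=(C_1+3)/\kappa$.

*Step 3: a barrier for the phase.* Suppose first that $|\nabla h(z_n)|>L_1\varepsilon_n$. Let $\psi_n$ attain the minimum in (11) for $\theta=z_n$ and $g=\nabla h(z_n)$. Whenever $\bar\psi\in\psi_n+2\pi\mathbb Z$,

$$\frac{d\bar\psi}{ds}\le2-\frac{3\varepsilon_n}{\varepsilon}\le-1 .$$

The phase cannot cross these values upward, so $\bar\psi\le\bar\psi(t_n)+2\pi$ throughout the window. Insert the definition of $\bar\psi$. For small $\bar\varepsilon$, replacing $\varepsilon^{-2}h(z)$ by $\varepsilon_n^{-2}h(z)$ costs at most $\pi$. Hence

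$$\tilde h(z)-h_n\le\varepsilon_n^2\big[3\pi-(s-s(t_n))\big],$$

and in particular $h_{n+1}\le h_n-\pi\varepsilon_n^2$.

If instead $|\nabla h(z_n)|\le L_1\varepsilon_n$, Taylor's formula gives $\tilde h(z)\le h_n+C_2\varepsilon_n^2$ on the window. We may take $C_2\ge3\pi$.

Let $\Delta_1$ be the function (12) with $C_2$ in place of $L_2$. In both cases,

$$h_{n+1}\le\max\{h_n-\pi\varepsilon_n^2,\ \Delta_1(\varepsilon_n)\}.\tag{14}$$

Also, $\tilde h(z)$ and $\tilde h(\theta)$ are at most $h_n+2C_2\varepsilon_n^2$ on the window.

*Step 4: iteration.* For small $\bar\varepsilon$, we have $\max\{h_1,\Delta_1(\varepsilon_0)\}+2C_2\varepsilon_0^2<\ell$. Induction using (14) shows that $h_n\le\max\{h_1,\Delta_1(\varepsilon_0)\}$ and that $z$ and $\theta$ never leave $S$. Together with Step 1, this gives (13) for $L_2$ large enough. A second induction gives

$$h_n\le\max\Big\{h_j-\pi\sum_{i=j}^{n-1}\varepsilon_i^2,\ \Delta_1(\varepsilon_j)\Big\},\qquad n>j\ge1 .$$

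For constant $\varepsilon$, the first entry is negative after $O(\varepsilon^{-2})$ windows, each of duration $4\pi\varepsilon^{-5}$. Enlarging $L_2$ yields the estimate in (i), and the stability claim follows from it, (8) and (13).

If $\varepsilon\to0$, divergence of the sum gives $\limsup_n h_n\le\Delta_1(\varepsilon_j)$ for every $j$. Hence $\tilde h(\theta(t))\to0$, so $\theta(t)\to\theta_*$. The other limits follow from (8) and (5). ∎

### 3.4 Obstruction at One-Sided Postures

Near a one-sided posture, every confined motion pays for the energy it dissipates with a displacement in one fixed direction. The difficulty is that confinement of $\theta$ gives no a priori bound on $\dot\theta$.

**Proposition 3.** *Let $|\lambda|=1$ and $\lambda^\top\Gamma(x_*,\omega)>0$ for all $\omega\in[0,\infty]$. There are $c,r>0$ such that, for any locally integrable torque, every motion with $p(0)=0$ and $\sup_{t\ge0}|\theta(t)-\theta_*|\le r$ satisfies*

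$$\limsup_{t\to\infty}\lambda^\top D_x\big(x(t)-x(0)\big)\ge c\int_0^\infty|\dot\theta|^2dt .\tag{15}$$

*Consequently, $\theta_*$ is not practically stabilizable.*

**Proof.** *Step 1: two differential inequalities.* The first $N$ rows of (3) are

$$\dot p=-D_x\dot x+F(x,\dot\theta),\qquad \dot x=A^{-1}(p-b\,\dot\theta_{N+1}).\tag{16}$$

Freezing $A$ and $b$ at $x_*$ and dropping $F$ gives a linear system with state $p$, input $\dot\theta_{N+1}$, and Hurwitz matrix $-D_xA^{-1}$. The map $(p,\dot\theta_{N+1})\mapsto\dot\theta$ is a linear isomorphism that takes the frequency response to $\nu(x_*,\omega)$. On this response, the Hermitian extension of the form $\lambda^\top F(x_*,\cdot)$ equals $\frac12\lambda^\top\Gamma(x_*,|\omega|)>0$.

By Lemma 1 and continuity in $x$, there are $Q=Q^\top$ and $c,\delta>0$ such that

$$\lambda^\top F-2p^\top QD_x\dot x\ge2c|\dot\theta|^2$$

for $|x-x_*|\le\delta$ and all $\dot\theta$. In this region, Young's inequality gives

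$$\frac{d}{dt}\lambda^\top(p+D_xx)\ge c|\dot\theta|^2-C|p|^2 .\tag{17}$$

Let $W:=\lambda^\top(p+D_xx)+p^\top Qp$. Its derivative is $\lambda^\top F-2p^\top QD_x\dot x+2p^\top QF$, and $|F|\le C|\dot\theta|^2$. After decreasing $\delta$,

$$\dot W\ge c|\dot\theta|^2\qquad\text{whenever }|x-x_*|\le\delta\text{ and }|p|\le\delta .\tag{18}$$

*Step 2: a coordinate that integrates $p$.* The real vector field $\nu(x,\infty)=(-A^{-1}b,1)$ is transverse to the hyperplane of constant azimuth through $\theta_*$. By the flow-box theorem, it has a smooth local first integral $\chi(\theta)$ equal to $\lambda^\top A(x_*)(x-x_*)$ on that hyperplane.

Since $\dot\theta=\dot\theta_{N+1}\nu(x,\infty)+(A^{-1}p,0)$, we have $\dot\chi=(\partial\chi/\partial x)A^{-1}p$. For $|\theta-\theta_*|\le r$, this gives

$$\chi=O(r),\qquad\dot\chi=\lambda^\top p+O(r)|p| .\tag{19}$$

*Step 3: confinement bounds the dissipation.* Let $E(t):=\int_0^t|\dot\theta|^2$. Integrating (16) gives $|p|\le C_3(E+r)$. Fix $E_0>0$ so small that

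$$2C_3E_0\le\delta,\qquad\|Q\|(2C_3E_0)^2\le cE_0/8 .$$

We claim that $E(t)<E_0$ for all $t$ if $r\le\min\{E_0,\delta\}$ is small enough.

Suppose instead that $E(T_1)=E_0$. Then (18) holds on $[0,T_1]$, so

$$\lambda^\top p(T_1)\ge\tfrac78cE_0-Cr\ge\tfrac34cE_0 .$$

Let $[T_1,T_2)$ be the maximal interval on which $\lambda^\top p>\frac12cE$. On it, $|p|\le2C_3E\le(4C_3/c)\lambda^\top p$. For small $r$, (19) then gives $\dot\chi\ge c|p|/(8C_3)$. Therefore

$$\int_{T_1}^{T_2}|p|\le Cr,\qquad\int_{T_1}^t|p|^2\le CrE(t)\quad\text{for }t\in[T_1,T_2).\tag{20}$$

Integrating (17) and using $E(t)\ge E_0$, we obtain for small $r$

$$\lambda^\top p(t)\ge\tfrac34cE_0+c\big(E(t)-E_0\big)-CrE(t)-Cr\ge\tfrac58cE(t).$$

By continuity, $T_2=\infty$. But then $|p|\ge cE_0/2$ on $[T_1,\infty)$, which contradicts (20). The claim follows.

*Step 4: conclusion.* We now have $|p|\le\delta$ at all times, so $W(t)-W(0)\ge cE(t)$. Since $|p|\le C|\dot\theta|$ is square integrable, $p\to0$ along some sequence of times tending to infinity. Passing to the limit along it gives (15).

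Finally, take $c_1=r$ in Definition 2. For any $c_2\in(0,r]$, start at the optimal azimuth with $x(0)=x_*+c_2D_x\lambda/|D_x\lambda|$. By (15), every confined motion has $\limsup|\theta-\theta_*|\ge c_2$. The definition therefore fails for $c_3<c_2$. ∎

### 3.5 Inertia Conditions

For the panels (1)–(2), we have $\nu_k=-(b_k/a_k)\,\mathrm i\omega/(\mathrm i\omega+\gamma_k)$ with $\gamma_k:=d_k/a_k$. Writing primes for derivatives in $\theta_k$,

$$\Gamma_k=m_k'+2b_k'\operatorname{Re}\nu_k=\frac{\gamma_k^2m_k'+\omega^2\mu_k'}{\gamma_k^2+\omega^2}.\tag{21}$$

Slow vibration pushes a panel toward larger locked inertia, and fast vibration pushes it toward larger free inertia. A single panel is thus two-sided exactly when $m_1'\mu_1'<0$, and one-sided exactly when $m_1'\mu_1'>0$.

For several panels, assume that all $\mu_k'\ne0$ and define the *Pick matrix* $\Pi(x)$ by

$$w_k:=-\frac{m_k'}{\mu_k'},\qquad \Pi_{kl}:=\frac{\gamma_kw_k+\gamma_lw_l}{\gamma_k+\gamma_l}.\tag{22}$$

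**Proposition 4.** *Suppose that $\mu_k'(\theta_k)\ne0$ for all $k$. If $\Pi(x)$ is positive definite, then $x$ is two-sided. If $\Pi(x)$ has a negative eigenvalue, then $x$ is one-sided.*

**Proof.** If some $\Pi_{kk}=w_k$ is negative, then $\Gamma_k$ has a strict sign on $[0,\infty]$, and $x$ is one-sided. Assume therefore that all $w_k\ge0$, and put

$$\sigma_k:=\frac{w_k}{1+w_k}\in[0,1),\qquad f_k(\omega):=\frac{\omega^2}{\omega^2+\gamma_k^2}.$$

Then $\Gamma_k=\mu_k'(1+w_k)(f_k-\sigma_k)$, so we may replace $\Gamma$ by $f-\sigma$ in Definition 1.

For real $\alpha=(\alpha_0,\dots,\alpha_N)$, consider the affine function of $y\in\mathbb R^N$

$$\Phi_\alpha(y):=\alpha_0^2+2\alpha_0\sum_k\alpha_ky_k+\sum_{k,l}\alpha_k\alpha_l\frac{\gamma_ky_k+\gamma_ly_l}{\gamma_k+\gamma_l},$$

where the sums run from $1$ to $N$. The functions $q_k:=\mathrm i\omega/(\mathrm i\omega+\gamma_k)$ satisfy

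$$\operatorname{Re}q_k=f_k,\qquad \operatorname{Re}(q_k\bar q_l)=\frac{\gamma_kf_k+\gamma_lf_l}{\gamma_k+\gamma_l}.$$

Using these identities and $\sigma_k=w_k(1-\sigma_k)$, we find

$$\Phi_\alpha(f(\omega))=\Big|\alpha_0+\sum_k\alpha_kq_k\Big|^2,\tag{23}$$

$$\Phi_\alpha(\sigma)=\Big(\alpha_0+\sum_k\alpha_k\sigma_k\Big)^2+\sum_{k,l}\alpha_k\alpha_l(1-\sigma_k)(1-\sigma_l)\Pi_{kl}.\tag{24}$$

If $\Pi$ has a negative eigenvalue, (24) lets us choose $\alpha$ with $\Phi_\alpha(\sigma)<0$. The gradient $\lambda$ of $\Phi_\alpha$ then satisfies $\lambda^\top(f-\sigma)=\Phi_\alpha(f)-\Phi_\alpha(\sigma)>0$ on $[0,\infty]$. Hence $x$ is one-sided.

Now let $\Pi>0$. The $\gamma_k$ are distinct, because $\gamma_k=\gamma_l$ would give the principal minor $-(w_k-w_l)^2/4\le0$. Suppose that $\lambda^\top(f(\omega)-\sigma)\ge0$ for all $\omega$. We must show that $\lambda=0$.

Multiplication by $\prod_k(\omega^2+\gamma_k^2)$ gives a nonnegative even polynomial of degree at most $2N$. By spectral factorization, it equals $|P(\mathrm i\omega)|^2$ for a real polynomial $P$ of degree at most $N$. Partial fractions give a real $\alpha$ with

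$$\frac{P(\mathrm i\omega)}{\prod_k(\mathrm i\omega+\gamma_k)}=\alpha_0+\sum_k\alpha_kq_k .$$

By (23), the affine functions $\Phi_\alpha(y)$ and $\lambda^\top(y-\sigma)$ agree along the curve $f$. Since $1,f_1,\dots,f_N$ are linearly independent, they agree everywhere. Thus $\Phi_\alpha(\sigma)=0$, and (24) forces $\alpha=0$. Hence $\lambda=0$. ∎

Next we determine where to place the hinge. For one panel we drop the index $k$ and denote the principal moments by $I_1\le I_2\le I_3$.

**Proposition 5.** *Let $N=1$.*

*(i) If the hinge is a principal axis, or two principal moments coincide, then no angle is two-sided, and every angle with $m'\ne0$ is one-sided.*

*(ii) Almost every angle is two-sided if and only if $I_1<I_2<I_3$, the hinge is perpendicular to the intermediate axis, and*

$$\frac{I_1I_3}{I_2}<a<I_1+I_3-I_2 .\tag{25}$$

*Such hinges exist whenever $I_1<I_2<I_3$. For such a hinge, with $\mathbf i$ along the intermediate axis, every $\theta_1\notin\frac\pi2\mathbb Z$ is two-sided, and $w$ is the constant*

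$$w=\frac{a(I_1+I_3-I_2-a)}{I_2a-I_1I_3}.\tag{26}$$

**Proof.** (i) A principal hinge has $b\equiv0$, so $\mu=m$. If two moments coincide, write $\mathbb I=J_1\,\mathrm{Id}+J_2\mathbf n\mathbf n^\top$ with $J_1>0$. Then $b^2=(a-J_1)(m-J_1)$, so $\mu'=(J_1/a)m'$. In both cases, (21) gives the claim.

(ii) Choose the frame so that $\mathbf i^\top\mathbb I\mathbf j=0$. This is always possible by rotating it about $\mathbf j$, which only shifts $\theta_1$. Then $b$ is a multiple of $\cos\theta_1$, and

$$m'(0)=\mu'(0)=-2\,\mathbf i^\top\mathbb I\mathbf k .$$

If $m'\mu'<0$ almost everywhere, continuity forces this number to vanish. So $\mathbf i$ must be a principal axis.

Now let $\mathbf i$ be principal with moment $J$, and let $J_-\le J_+$ be the other two moments. The trace and determinant of $\mathbb I$ on $\operatorname{span}\{\mathbf j,\mathbf k\}$ give

$$m=J\sin^2\theta_1+(J_-+J_+-a)\cos^2\theta_1,\qquad \mu=J\sin^2\theta_1+\frac{J_-J_+}{a}\cos^2\theta_1 .$$

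Since $a\in[J_-,J_+]$, we have $J_-\le J_-J_+/a\le J_-+J_+-a\le J_+$. Thus $m'\mu'<0$ exactly when $\sin2\theta_1\ne0$ and

$$\frac{J_-J_+}{a}<J<J_-+J_+-a .$$

These inequalities force $J$ to be the strictly intermediate moment and are then equivalent to (25). Differentiating $m$ and $\mu$ gives (26).

Finally, the interval (25) lies in $(I_1,I_3)$ and has length $(I_2-I_1)(I_3-I_2)/I_2>0$. Hinges perpendicular to the intermediate axis realize every $a\in[I_1,I_3]$. ∎

Our main result follows from the preceding propositions.

**Proposition 6.** *Consider the antenna system (1)–(3) under Assumption 1, with $\mu_k'\neq0$ at $x_*$ for all $k$.*

*(i) If $\Pi(x_*)>0$, then for every sufficiently wide band the law (5)–(6) makes $(\theta_*,0)$ locally practically asymptotically stable with constant gain. With a small gain tending to zero, it gives exact local convergence. The conclusions of Proposition 2 hold for the full set $S$ if $\Pi$ is defined and positive definite on $\bar S$.*

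*(ii) If $\Pi(x_*)$ has a negative eigenvalue, then $\theta_*$ is not practically stabilizable.*

*Furthermore, for any $N$ panels, each with three distinct principal moments, the hinge axes and damping coefficients can be chosen so that $\Pi>0$ on all of $(0,\pi/2)^N$.*

**Proof.** For small $\ell_1>0$, the set $S\cap\{\tilde h<\ell_1\}$ also satisfies Assumption 1, and it shrinks to $\theta_*$ as $\ell_1\to0$. Part (i) therefore follows from continuity of $\Pi$ and Propositions 2 and 4. Part (ii) follows from Propositions 3 and 4.

For the last claim, mount each panel as in Proposition 5(ii). The ratio (26) takes every positive value on the interval (25), so the $w_k$ can be chosen distinct. Set $d_k:=\gamma_0a_k/w_k$ for any $\gamma_0>0$. Then the $\gamma_k=\gamma_0/w_k$ are distinct, and

$$\Pi_{kl}=\frac{2\gamma_0}{\gamma_k+\gamma_l}=2\gamma_0\int_0^\infty\exp(-\gamma_kt)\exp(-\gamma_lt)\,dt .$$

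This is a Gram matrix of linearly independent functions, so it is positive definite. ∎

## 4. Examples

The numbers below come from the formulas above; no simulations are reported. We use the 10 kg panel of Wang et al. (2025), of size $0.6\times0.3\times0.1$ m, with $d_1=0.1$ and

$$h(\theta)=\tfrac12(\theta_1-\tfrac\pi4)^2+\tfrac12(\theta_2-\tfrac\pi2)^2+0.2 .$$

The cuboid formula gives $(I_1,I_2,I_3)=(10,37,45)/120$ in SI units. That paper lists $0.15$ instead of $0.375$ for the moment about the panel normal. We use the cuboid value.

*The original hinge.* This hinge is a principal axis, and $m'(\pi/4)\ne0$ with either value. By Propositions 3 and 5, no controller without an elevation motor practically stabilizes the optimum.

*An oblique hinge.* Place the hinge in the plane of the long edge and the normal, at an angle $\beta$ from the long edge. Then $120a=10+35\sin^2\beta$, and (25) becomes

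$$\tfrac{16}{259}<\sin^2\beta<\tfrac8{35},\qquad\text{approximately}\quad 14.4^\circ<\beta<28.6^\circ .$$

For $a=15/120$, that is, $\beta\approx22.2^\circ$, we get $w=3/7$ and $\gamma=0.8$. The drift reverses at $\gamma\sqrt w\approx0.524$ rad/s for every $\theta_1\in(0,\pi/2)$. Hence $\omega_0=0.6$ and $\omega_1=0.4$ give an adequate band.

Proposition 2 then applies on every disc about $\theta_*$ of radius less than $\pi/4$. As $\theta_1$ ranges over $(0,\pi/2)$, the panel normal covers all elevations between $0$ and $90^\circ-\beta$.

*Two panels.* Add a second panel of the same shape with $a_2=14/120$, so that $w_2=14/17$. Each panel alone is two-sided on $(0,\pi/2)$. For the pair,

$$\det\Pi=\frac{(w_2-w_1)(\gamma_1^2w_1-\gamma_2^2w_2)}{(\gamma_1+\gamma_2)^2}.$$

Let the cost satisfy Assumption 1 with $x_*\in(0,\pi/2)^2$. If the hinge dampings satisfy $d_2/d_1<\sqrt{34/75}\approx0.673$, one motor locally optimizes all three angles. If the ratio is larger, for instance with equal dampers, no torque input practically stabilizes the optimum.

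## 5. Conclusion

For balanced panels with viscous damping, and apart from degenerate cases, the Pick matrix (22) decides whether local extremum seeking needs elevation motors. When it is positive definite, one frequency-modulated torque and the signal strength suffice. When it has a negative eigenvalue, even full state information and unlimited torque do not.

The test leaves open the cases where $\Pi$ is singular and positive semidefinite, or where some $\mu_k'$ vanishes. The obstruction is local and does not exclude reaching the optimum through large excursions. The proved settling time, $O(\varepsilon^{-7})$, is long. Faster laws and the effects of dry friction and measurement noise remain to be studied.

## References

- Aminde, N.O., Oliveira, T.R., Rodrigues, V.H.P., and Hsu, L. (2026). Dither-free multivariable extremum seeking control via sliding mode and cyclic search. arXiv:2612.14142.
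- Beauchard, K. and Marbach, F. (2018). Quadratic obstructions to small-time local controllability for scalar-input systems. *J. Differential Equations*, 264. arXiv:1705.07991.
- Bittanti, S., Fronza, G., and Guardabassi, G. (1973). Periodic control: A frequency domain approach. *IEEE Trans. Automat. Control*, 18.
- Brockett, R. (2013). Controllability with quadratic drift. *Math. Control Relat. Fields*, 3.
- Bullo, F. (2002). Averaging and vibrational control of mechanical systems. *SIAM J. Control Optim.*, 41.
- Chang, D.E. and Jeon, S. (2013). Damping-induced self recovery phenomenon in mechanical systems with an unactuated cyclic variable. *J. Dyn. Syst. Meas. Control*, 135.
- Cicconofri, G., et al. (2017). The inversion of motion of bristle bots: Analytical and experimental analysis. arXiv:1702.00343.
- Drakunov, S. and Özgüner, Ü. (1992). Optimization of nonlinear system output via sliding mode approach. *IEEE Workshop on Variable Structure and Lyapunov Control of Uncertain Dynamical Systems*.
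- Dürr, H.-B., Stanković, M.S., Ebenbauer, C., and Johansson, K.H. (2013). Lie bracket approximation of extremum seeking systems. *Automatica*, 49.
- Krein, M.G. and Nudelman, A.A. (1977). *The Markov Moment Problem and Extremal Problems*. AMS.
- Krstić, M. and Wang, H.-H. (2000). Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36.
- Levillain, J., et al. (2024). A bi-directional low-Reynolds-number swimmer with passive elastic arms. arXiv:2403.10556.
- Lewis, A.D. (1997). Local configuration controllability for a class of mechanical systems with a single input. *European Control Conference*.
- Nakamura, Y., Suzuki, T., and Koinuma, M. (1997). Nonlinear behavior and control of a nonholonomic free-joint manipulator. *IEEE Trans. Robot. Autom.*, 13.
- Rantzer, A. (1996). On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28, 7–10.
- Suttner, R. (2023). Extremum-seeking control for a class of mechanical systems. *IEEE Trans. Automat. Control*, 68, 1200–1207.
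- Wang, B. (2026). Nonholonomic source seeking by torque tuning: Local and semi-global feedbacks. arXiv:2607.02458.
- Wang, B., Ashrafiuon, H., and Nersesov, S.G. (2025). Extremum seeking control for antenna pointing via symmetric product approximation. arXiv:2502.17252.
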